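# Exact Step-Size Limits of Distributed Primal-Dual Algorithms over Wireless Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, the step sizes for which the distributed primal-dual algorithm of Yang *et al.* converges over lossy uplinks are characterized. The considered problems are convex and globally Lipschitz, with a compact feasible set and a Slater point. The multipliers are kept nonnegative, and the base station (BS) retains its iterate when no packet arrives. Let $G$ be the Lipschitz bound on the constraint map, and let the steps $\alpha_t$ be nonincreasing with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^4<\infty$. It is shown that the averaged output almost surely solves every such problem if and only if the users have equal error rates and $\sum_t\alpha_t\prod_{\tau<t}(1+G^2\alpha_\tau^2)^{-1/2}=\infty$. Hence, square summability is not needed, and at equal error rates the steps $c/\sqrt{t+1}$ work exactly when $cG\le1$. The effect of transmission errors is then isolated. Over perfect links, all steps below a problem-dependent level keep the multipliers bounded. If every error rate is positive, no such level exists in general. One fixed problem then fails with positive probability for every small step sequence of the above type whose series converges. With at least two users, another fails with probability one for every small constant step.**

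***Index Terms*—Arrow–Hurwicz method, step size, lower bound, transmission errors.**

## I. Introduction

The primal-dual subgradient method [2] is attractive for wireless networks because a user needs only subgradients and constraint values to run it. In [1], the authors studied this method when the users send their primal updates over fading uplinks and the BS averages the packets that it decodes. They stated that the expected optimality gap vanishes for steps with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$, and they allocated power and resource blocks (RBs) so as to equalize the error rates. Their analysis takes a finite bound on the multiplier iterates as given, and it sets aside the rounds in which all packets are lost. This raises two questions: how far can the step-size condition be relaxed, and when does a bound on the multipliers exist?

The difficulty is that the primal subgradient grows with the multipliers, while the multipliers grow with the constraint violation. Square-summable steps control this loop by a classical supermartingale argument [3]. For larger steps, existing works usually modify the algorithm. In [4] and [5], the multipliers were projected onto a bounded set computed from a Slater point. The authors in [6] regularized the Lagrange function, and the work in [7] used weighted dual averaging. Unbounded gradients were handled in [8]–[10] by pulling the iterates toward the initial point. In [11] and [12], strict feasibility was shown to bound untruncated multipliers, for bounded primal domains and parameters tuned to a known horizon.

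On the negative side, simultaneous gradient steps on the game $x\lambda$ are known to expand distances by $\sqrt{1+\alpha_t^2}$ (see, e.g., [13]). Related exponential factors, and a sensitivity to $c$ for steps $c/\sqrt t$, appear in the upper bounds of [14] for stochastic gradient descent. It is also known that averaging the received packets reweights the objective when the error rates differ [15], [16]. However, these works do not give a necessary and sufficient step-size condition for the untruncated and unregularized method, even over perfect links.

This paper provides such a condition for globally Lipschitz convex problems with a compact feasible set and a Slater point. For nonincreasing, nonsummable steps with summable fourth powers, square summability is replaced by the divergence of a single series. Over perfect links, the same test applies to all nonincreasing, nonsummable steps that tend to zero. We first prove sufficiency and then construct matching examples in three variables.

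We also show that transmission errors change the nature of this limit. Over perfect links, a problem can always be stabilized by starting from a smaller step. When all error rates are positive, this remedy fails, because the rounds set aside in [1] can drive the multipliers to a level from which they do not return.

## II. System Model and Problem Formulation

### A. Primal-Dual Model

Following [1], $N$ users and one BS seek the solution of

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1N\sum_{n=1}^Nf_n(x)\quad\text{s.t.}\quad g_m(x)\le0,\ \ m=1,\dots,M. \tag{1}$$

Write $g=(g_1,\dots,g_M)^T$, let $f^*$ be the optimal value, and let $[\cdot]_+$ denote the coordinatewise positive part. All norms are Euclidean. The symbols $\nabla f_n$ and $\nabla g_m$ denote fixed selections of subgradients. Throughout the paper, the steps are deterministic and satisfy

$$\alpha_0\ge\alpha_1\ge\cdots>0,\qquad A_T\triangleq\sum_{t<T}\alpha_t\to\infty. \tag{2}$$

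**Algorithm 1** Distributed Primal-Dual Algorithm

1. Set $x_0=0$ and $\lambda_0=0$.
2. In round $t=0,1,\dots$, user $n$ computes
$$\lambda_{t+1}=[\lambda_t+\alpha_tg(x_t)]_+, \tag{3}$$
$$y_{n,t+1}=x_t-\alpha_t\Big(\nabla f_n(x_t)+\sum_m\lambda_{m,t}\nabla g_m(x_t)\Big), \tag{4}$$
and transmits $y_{n,t+1}$.
3. The BS broadcasts the average $x_{t+1}$ of the correctly received vectors. If there are none, it sets $x_{t+1}=x_t$.
4. The output after $T$ rounds is $\hat x_T=A_T^{-1}\sum_{t<T}\alpha_tx_t$.

The positive part in (3) is not printed in [1], but the proof there uses $\lambda_t\ge0$. It cannot be omitted. To see this, take $f(x)=-x$, $g(x)=(x-1,-x-1)^T$, perfect links and square-summable steps, and put $u_t=\lambda_{1,t}-\lambda_{2,t}$. Without the positive part, round $t$ multiplies $2x_t^2+(u_t-1)^2$ by $1+2\alpha_t^2$. Thus $u_t$ is bounded and $\hat x_T=u_T/(2A_T)\to0$, whereas the solution is $1$.

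### B. Wireless Communication Model

Let $C_{n,t}=1$ if the packet of user $n$ in round $t$ is decoded, and $C_{n,t}=0$ otherwise. These variables are independent, with error rates $\mathbb P(C_{n,t}=0)=q_n<1$. The downlink is reliable, and the links are *perfect* if all $q_n=0$.

In the Rayleigh model of [1], $q_n=1-\exp(-D_{ln}/p_n)$, where $p_n$ is the transmit power and $D_{ln}>0$ depends on the assigned RB $l$. Hence, every allocation with positive finite powers has $0<q_n<1$.

A round in which no packet is decoded is a *blackout*. Let $B_t=0$ in a blackout and $B_t=1$ otherwise. With the convention $0/0=0$, define

$$s=\mathbb P(B_t=1)=1-\prod_nq_n,\qquad w_n=\frac1s\,\mathbb E\frac{C_{n,t}}{\sum_iC_{i,t}}. \tag{5}$$

The weights $w_n$ sum to one. Let $f_w=\sum_nw_nf_n$, and let $f_w^*$ be its minimum over the feasible set. The next lemma is the form of the known reweighting effect [15], [16] that we need.

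**Lemma 1.** The weights $w_n$ are all equal if and only if the rates $q_n$ are all equal.

*Proof:* Let $Z$ be the number of decoded packets from users other than $i$ and $j$. Only the outcomes in which exactly one of $i,j$ is decoded contribute to $w_i-w_j$. Thus $s(w_i-w_j)=(q_j-q_i)\,\mathbb E(1+Z)^{-1}$. ■

### C. Problem Formulation

Fix $G>0$. An *instance* is a problem (1), together with its subgradient selections, that satisfies the following assumptions.

**Assumption 1.** The feasible set lies in a ball of some finite radius $R$.

**Assumption 2.** There are $\bar x$ and $\varepsilon>0$ with $g_m(\bar x)\le-\varepsilon$ for all $m$.

**Assumption 3.** All $f_n$ and $g_m$ are convex on $\mathbb R^d$. Each $f_n$ is $L$-Lipschitz for some $L$, and $\|g(x)-g(x')\|\le G\|x-x'\|$.

These are the assumptions of [1], without the bound on the multiplier iterates. Assumption 3 is imposed on all of $\mathbb R^d$ because the iterates leave the feasible set. If every $g_m$ is $L$-Lipschitz, one may take $G=L\sqrt M$.

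Algorithm 1 *solves* an instance if $f(\hat x_T)\to f^*$ and $[g(\hat x_T)]_+\to0$ almost surely. It *runs away* on a sample path if $\lambda_t$ is unbounded and

$$\liminf_{T\to\infty}\big(f(\hat x_T)-f^*\big)\ge G/2.$$

Our goal is to find the steps and error rates for which every instance is solved.

## III. Convergence Analysis and Lower Bounds

### A. Convergence Analysis

Define $\Pi_t=\prod_{\tau<t}\sqrt{1+G^2\alpha_\tau^2}$. The condition that governs Algorithm 1 is

$$\boxed{\ \sum_{t=0}^\infty\frac{\alpha_t}{\Pi_t}=\infty.\ } \tag{6}$$

**Theorem 1.** Suppose that (6) holds and $\alpha_t\ln t\to0$. For perfect links, the latter may be weakened to $\alpha_t\to0$. Then, for every instance, almost surely $(x_t,\lambda_t)$ is bounded and

$$|f_w(\hat x_T)-f_w^*|=O\Big(\frac{1+\sum_{t<T}\alpha_t^2}{A_T}\Big),\qquad \|[g(\hat x_T)]_+\|=O\Big(\frac1{A_T}\Big), \tag{7}$$

where the constants may depend on the sample path. Both quantities therefore tend to zero. If also $\Pi_T=O(A_T)$, their expectations tend to zero.

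*Proof:* See Appendix A. ■

Condition (6) balances two effects. A round can expand the distance to a saddle point by the factor $\sqrt{1+G^2\alpha_t^2}$, while strict feasibility reduces a large distance by an amount proportional to $\alpha_t$. The series in (6) adds up these reductions after discounting by the expansion. When it diverges, every initial distance is eventually overcome.

### B. Lower Bound

Let $\kappa=0$ if $s=1$, and let $\kappa=9/s$ otherwise. Consider the condition

$$\sum_{t=0}^\infty\frac{\alpha_t}{\tilde\Pi_t}<\infty,\qquad\text{where }\ \tilde\Pi_t=\Pi_t\exp\Big(-\kappa G^4\sum_{\tau<t}\alpha_\tau^4\Big). \tag{8}$$

If $\sum_t\alpha_t^4<\infty$ or $s=1$, then (8) is exactly the negation of (6).

**Theorem 2.** Suppose that $\alpha_t\to0$ and (8) holds. For every $\eta>0$, there is an instance with $d=3$, $M=2$ and identical local costs on which Algorithm 1 runs away with probability at least $1-\eta$.

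*Proof:* See Appendix B. ■

In the examples of Theorems 2 and 3, $f\ge f^*$ on all of $\mathbb R^3$. By Fatou's lemma, the expected gap studied in [1] therefore also stays away from zero.

**Corollary 1.** Suppose that $\sum_t\alpha_t^4<\infty$, or that the links are perfect and $\alpha_t\to0$. Algorithm 1 solves every instance if and only if $q_1=\dots=q_N$ and (6) holds.

*Proof:* For nonincreasing steps, $\sum_t\alpha_t^4<\infty$ implies $\alpha_t\ln t\to0$. Sufficiency thus follows from Theorem 1 and Lemma 1. Theorem 2 shows that (6) is necessary.

Finally, suppose that (6) holds and the rates differ. By Lemma 1, there are numbers $a_n$ with $\sum_nw_na_n>0>\sum_na_n$. For $f_n(x)=a_nx$ and $g(x)=G(|x|-1)$, Theorem 1 gives $\hat x_T\to-1$, whereas the solution is $1$. ■

Corollary 1 shows that the convergence claim of [1] does not hold for unequal error rates. For the steps it covers, the equalization performed there is required for convergence, and lowering a common error rate does not move the boundary (6).

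### C. Effect of Transmission Errors

The instance in Theorem 2 is chosen after the steps. One may therefore hope to avoid the failure by taking smaller steps for the instance at hand. Whether this works depends on the links.

**Theorem 3.**

(a) Let the links be perfect. For every instance, there is $\alpha^\circ>0$ such that all steps with $\alpha_0\le\alpha^\circ$, including constant steps, give bounded iterates and satisfy (7). The constants do not depend on the steps.

(b) Let $0<q_n<1$ for all $n$. There is one instance on which Algorithm 1 runs away with positive probability for *every* step sequence that satisfies $G\alpha_0\le1/12$, $\alpha_t\to0$ and (8).

(c) Let $N\ge2$ and $0<q_n<1$ for all $n$. There is one instance, whose initial point is optimal, on which Algorithm 1 runs away with probability one for *every* constant step $\alpha\le\sqrt s/(12G)$.

*Proof:* See Appendix C. ■

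Condition (8) is preserved when finitely many initial steps are discarded. Over perfect links, any given instance is solved by all sufficiently late tails of a vanishing step sequence. Over lossy links, no late tail of a vanishing sequence satisfying (8) solves the instance in (b). Likewise, a small constant step gives a limiting gap $O(\alpha)$ over perfect links, but a gap of at least $G/2$ in (c).

These failures are asymptotic, and they arise from rare events when the steps are small. For a small constant step, estimate (A.6) shows that the iterates leave a fixed bounded set within $T$ rounds with probability at most $Te^{-c/\alpha}$, for some $c>0$.

## IV. Step-Size Examples

Let the error rates be equal. Table I applies Theorems 1 and 2 to standard schedules, with $c>0$ and $\beta\ge0$.

**Table I.** Schedules for which every instance is solved

| Step $\alpha_t$ | Growth of the product | Every instance solved? |
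|---|---|---|
| $c(t+1)^{-\gamma}$, $\frac12<\gamma\le1$ | $\Pi_t$ bounded | Yes |
| $c(t+1)^{-1/2}$ | $\Pi_t=\Theta(t^{c^2G^2/2})$ | If and only if $cG\le1$ |
| $\frac1G\sqrt{\frac{1+\beta/\ln(t+2)}{t+2}}$ | $\Pi_t=\Theta(\sqrt t\,(\ln t)^{\beta/2})$ | If and only if $\beta\le2$ |
| $c(t+1)^{-\gamma}$, $0<\gamma<\frac12$ | $\ln\tilde\Pi_t=\Theta(t^{1-2\gamma})$ | No |

Only the first row is square summable. In the convergent cases of the first two rows, $\Pi_T=O(A_T)$. Hence, for the power-law schedules, the table also determines when the expected gap vanishes on every instance. For $c/\sqrt{t+1}$ with $cG\le1$, the gap is almost surely $O(\ln T/\sqrt T)$ and the constraint violation is $O(1/\sqrt T)$.

## V. Conclusions

We have determined how far the step-size condition of [1] can be relaxed. Among nonincreasing, nonsummable steps with summable fourth powers, convergence on all instances is equivalent to equal error rates together with (6). We have also shown that smaller steps stabilize every instance over perfect links, but not over the Rayleigh uplinks of [1] under any fixed allocation of positive finite powers. For lossy links and irregular steps with $\sum_t\alpha_t^4=\infty$, Theorems 1 and 2 leave some cases undecided.

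## Appendix A: Proof of Theorem 1

Dividing all $f_n$ and $g$ by $G$ and multiplying the steps by $G$ leaves the iterates unchanged. We therefore take $G=1$ in all appendices.

Let $\mathbb E_t$ denote expectation given rounds $0,\dots,t-1$. Each iterate takes finitely many values, so all expectations below are finite. Constants $K$ may change from line to line. Unless stated otherwise, they depend only on the instance and the error rates.

Put $g_+=[g]_+$ and $\mathcal L(x,\lambda)=f_w(x)+\lambda^Tg(x)$. By Assumptions 1–3, $\mathcal L$ has a saddle point $(x^*,\lambda^*)$. For $\lambda\ge0$, the function $\lambda^Tg$ is convex and $\|\lambda\|$-Lipschitz. Thus $x_{t+1}=x_t-\alpha_td_t$, where

$$\|d_t\|\le B_t(L+\|\lambda_t\|),\qquad s^{-1}\mathbb E_td_t\in\partial_x\mathcal L(x_t,\lambda_t).$$

For a reference pair $(\tilde x,\tilde\lambda)$ with $\tilde\lambda\ge0$, define $V_t=s^{-1}\|x_t-\tilde x\|^2+\|\lambda_t-\tilde\lambda\|^2$. Expanding the squares and using convexity and the nonexpansiveness of $[\cdot]_+$, we obtain

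$$\mathbb E_tV_{t+1}\le V_t-2\alpha_t\big(\mathcal L(x_t,\tilde\lambda)-\mathcal L(\tilde x,\lambda_t)\big)+\alpha_t^2\big(\sqrt{V_t}+K\big)^2. \tag{A.1}$$

Here $K$ also depends on the reference pair, and the last term comes from

$$(L+\|\lambda_t\|)^2+\|g(x_t)\|^2\le\big(\sqrt{V_t}+K\big)^2,$$

which follows from the triangle inequality and $s\le1$.

We also have, for every $x$,

$$\|g_+(x)\|\ge\frac{\varepsilon}{2R}\|x-\bar x\|-\varepsilon. \tag{A.2}$$

For feasible $x$, the right side is nonpositive. Otherwise, some $\vartheta\in(0,1)$ gives $\max_mg_m(\bar x+\vartheta(x-\bar x))=0$. Then $\vartheta\|x-\bar x\|\le2R$, and convexity gives $\max_mg_m(x)\ge\varepsilon(1/\vartheta-1)$.

Let $r_t=\sqrt{1+V_t}$ for the reference pair $(\bar x,\lambda^*)$, and let $a_t=\sqrt{1+\alpha_t^2}$. As in [11], the Slater point gives a negative drift when $\lambda_t$ is large. To obtain one when only $x_t$ is large, we add a cross term, a device familiar from hypocoercivity [17].

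**Lemma 2.** There are constants $\delta,\bar\alpha,\omega>0$ and a function $W_t=W(x_t,\lambda_t)$ with $r_t\le W_t\le r_t+K$ and $W_0<\omega$ such that, whenever $\alpha_t\le\bar\alpha$, we have $|W_{t+1}-W_t|\le K\alpha_tW_t$ and

$$\mathbb E_tW_{t+1}\le a_tW_t-\delta\alpha_t\quad\text{if }W_t\ge\omega. \tag{A.3}$$

*Proof:* We drop the index $t$, mark time $t+1$ by a prime, and take $\bar\alpha\le1$. Since $\mathcal L(x,\lambda^*)\ge f_w^*$ and $\mathcal L(\bar x,\lambda)\le f_w(\bar x)-\varepsilon\|\lambda\|$, (A.1) gives

$$\mathbb E_tr'^2\le a^2r^2-2\alpha\varepsilon\|\lambda\|+K\alpha+K\alpha^2r.$$

By Jensen's inequality, the bound $\sqrt{y^2+X}\le y+X/(2y)$, and $1\le a\le2$,

$$\mathbb E_tr'\le ar-\frac{\alpha\varepsilon\|\lambda\|}{2r}+\frac{K\alpha}r+K\alpha^2. \tag{A.4}$$

Each of $\|x'-x\|$, $\|\lambda'-\lambda\|$ and $|r'-r|$ is at most $K\alpha r$. For small $\bar\alpha$, it follows that $r/2\le r'\le2r$ and $|r'^{-2}-r^{-2}|\le K\alpha/r^2$.

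Define $Q=\lambda^Tg_+(x)$ and $H=Q/r^2$. Then $0\le Q\le K\|\lambda\|r$, so $0\le H\le K_0$ for a constant $K_0$. The projection in (3) is inactive wherever $g_m(x)>0$. Hence

$$Q'-Q=\alpha\|g_+(x)\|^2+\lambda'^T\big(g_+(x')-g_+(x)\big).$$

The last term has absolute value at most $K\alpha r(\|\lambda\|+K\alpha r)$. From $H'-H=(Q'-Q)/r'^2+Q(r'^{-2}-r^{-2})$, we get $|H'-H|\le K\alpha$ and, for a constant $K_1>0$,

$$H'-H\ge\frac{\alpha\|g_+(x)\|^2}{4r^2}-\frac{K_1\alpha\|\lambda\|}r-K\alpha^2. \tag{A.5}$$

Set $c_0=\varepsilon/(4K_1)$ and $W=r+c_0(K_0-H)$. The increment bound for $W$ follows. Since $K_0-H\ge0$ and $a\ge1$, (A.4) and (A.5) yield

$$\mathbb E_tW'\le aW-\alpha\Big(\frac{\varepsilon\|\lambda\|}{4r}+\frac{c_0\|g_+(x)\|^2}{4r^2}-\frac Kr-K\alpha\Big).$$

For large $r$, either $\|\lambda\|\ge r/2$ or $\|x-\bar x\|\ge\sqrt s\,r/2$. By (A.2), one of the first two terms in the parentheses is then bounded below by a positive constant. Taking $\omega$ large and $\bar\alpha$ small proves (A.3). ■

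*Returns.* Start at any time $t_0$ with $\alpha_{t_0}\le\bar\alpha$. By (A.3), the process

$$\frac{W_t}{\Pi_t}+\delta\sum_{j=t_0}^{t-1}\frac{\alpha_j}{\Pi_{j+1}},$$

stopped when $W_t<\omega$, is a nonnegative supermartingale. It is therefore almost surely bounded. The sum diverges by (6), so the stopping time is finite. Thus $W_t<\omega$ infinitely often.

*Boundedness.* We use an exponential drift estimate in the manner of [18]. By Lemma 2, there are $K_2$ and $\alpha^\circ\in(0,\bar\alpha]$ such that the following hold when $\alpha_t\le\alpha^\circ$:

- If $W_t\le\omega+2$, then $|W_{t+1}-W_t|\le K_2\alpha_t\le1$.
- If $\omega\le W_t\le\omega+2$, then $\mathbb E_t(W_{t+1}-W_t)\le-\delta\alpha_t/2$.

For $j$ with $\alpha_j\le\alpha^\circ$, let $E_j$ be the event that $W_j\in[\omega,\omega+1]$ and that $W$ then exceeds $\omega+2$ before falling below $\omega$. Put $h=\delta/(K_2^2\alpha_j)$. For $t\ge j$ and $W_t\in[\omega,\omega+2]$, Hoeffding's lemma gives

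$$\mathbb E_te^{h(W_{t+1}-W_t)}\le\exp\big(-h\delta\alpha_t/2+h^2K_2^2\alpha_t^2/2\big)\le1.$$

The maximal inequality for nonnegative supermartingales then gives

$$\mathbb P(E_j)\le\exp\big(-\delta/(K_2^2\alpha_j)\big). \tag{A.6}$$

Since $\alpha_j\ln j\to0$, these probabilities are summable, so only finitely many $E_j$ occur. For perfect links, the process is deterministic and decreases in $[\omega,\omega+2]$, so no $E_j$ occurs.

Every late passage from below $\omega$ to above $\omega+2$ produces an event $E_j$. Together with the returns, this gives $\limsup_tW_t\le\omega+2$ almost surely.

*Rates.* By (3) and convexity, $\lambda_T\ge\sum_{t<T}\alpha_tg(x_t)\ge A_Tg(\hat x_T)$ coordinatewise. Hence

$$\|g_+(\hat x_T)\|\le\|\lambda_T\|/A_T. \tag{A.7}$$

The saddle-point inequality gives $f_w(\hat x_T)-f_w^*\ge-\|\lambda^*\|\,\|g_+(\hat x_T)\|$.

For the upper bound, use (A.1) with the reference pair $(x^*,0)$, and put $m_t=V_{t+1}-\mathbb E_tV_{t+1}$. Summation and convexity yield

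$$2A_T\big(f_w(\hat x_T)-f_w^*\big)\le V_0+K\sum_{t<T}\alpha_t^2r_t^2+\sum_{t<T}m_t.$$

Here $|m_t|\le K\alpha_t(1+\alpha_0)r_t^2$. A square-integrable martingale with predictable variation $J_T$ is almost surely $O(1+J_T)$ [19, Ch. 12]. Since $r_t$ is almost surely bounded, (7) follows.

*Expectations.* Use (A.1) with the reference pair $(x^*,\lambda^*)$, for which the middle term is nonpositive. With the constant $K$ of that inequality, put $v_t=\sqrt{K^2+\mathbb EV_t}$. Since $2a_t(a_t-1)\ge\alpha_t^2$,

$$v_{t+1}^2\le a_t^2v_t^2+3K\alpha_t^2v_t\le\big(a_tv_t+3K(a_t-1)\big)^2.$$

Thus $v_T+3K\le(v_0+3K)\Pi_T$. If $\Pi_T=O(A_T)$, then (A.7) and (A.2) show that $g_+(\hat x_T)$ and $\hat x_T$ have bounded second moments. Both quantities in (7) are then uniformly integrable, so their expectations tend to zero. ■

## Appendix B: Proof of Theorem 2

All our examples use one template. Let $x=(\xi,z,\zeta)$, fix $D\ge2+2\alpha_0$, and define

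$$f(x)=\max\{|\zeta|,\ |\xi|+2|\zeta-1|-3\}, \tag{B.1}$$

$$g_{1,2}(x)=\frac1{\sqrt2}\big(\max\{|\xi|,|\zeta|-D\}\pm z-1\big). \tag{B.2}$$

The map $g$ is $1$-Lipschitz, and the feasible set is compact. The origin is both a Slater point and a minimizer, with $f^*=0$. Subgradients are taken from the first active branch of each maximum, with $\operatorname{sign}(0)=1$. Unless stated otherwise, $f_n=f$ for all $n$.

We specify a starting point with $\zeta_0=0$ in each case. Translating the problem moves this point to the origin, as Algorithm 1 requires.

A round moves $\zeta$ by at most $2\alpha_t$, and the move is toward $[0,1]$ whenever $\zeta$ is outside that interval. Thus $|\zeta_t|\le1+2\alpha_0<D$, and the branch $|\zeta|-D$ is never active. Put

$$\rho=|\xi|,\qquad\mu=(\lambda_1+\lambda_2)/\sqrt2,\qquad\nu=(\lambda_1-\lambda_2)/\sqrt2.$$

Algorithm 1 gives

$$\rho_{t+1}=|\rho_t-B_t\alpha_t(\mu_t+\theta_t)|,\qquad\mu_{t+1}\ge\mu_t+\alpha_t(\rho_t-1), \tag{B.3}$$

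and $z_{t+1}=z_t-B_t\alpha_t\nu_t$. Here $\theta_t\in\{0,1\}$ comes from the objective. If $z_0=0$, then $z_t=\nu_t=0$ for all $t$, and

$$\mu_{t+1}=[\mu_t+\alpha_t(\rho_t-1)]_+. \tag{B.4}$$

For use in Appendix C, the next two lemmas allow any $|\theta_t|\le4$. The first shows that a large multiplier keeps growing at the rate $\tilde\Pi_t$.

**Lemma 3.** Let $s<1$ and $\eta\in(0,1)$, and suppose that (8) holds. There is $\Lambda=\Lambda(s,\eta)$ with the following property. If at time $j$

$$\alpha_j\le\frac{\sqrt s}{12},\qquad\frac{\rho_j}{\mu_j}\le\frac{\sqrt s}3,\qquad\mu_j\ge\Lambda\Big(1+\tilde\Pi_j\sum_{t\ge j}\frac{\alpha_t}{\tilde\Pi_t}\Big), \tag{B.5}$$

then, with conditional probability at least $1-\eta$,

$$\mu_t\ge\frac\eta4\,\mu_j\frac{\tilde\Pi_t}{\tilde\Pi_j}\quad\text{for all }t\ge j. \tag{B.6}$$

*Proof:* Let $\sigma$ be the first time at which (B.6) fails, and put $u_t=\rho_t/\mu_t$. The bound on $\alpha_j$ makes $\tilde\Pi_t$ strictly increasing for $t\ge j$. For large $\Lambda$, we thus have $\mu_t\ge6/\sqrt s$ when $j\le t<\sigma$.

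First, $u_t\le\sqrt s/3$ for $j\le t\le\sigma$. Indeed, for $t<\sigma$, (B.3) gives $\rho_{t+1}\le\max\{\rho_t,2\alpha_t\mu_t\}$. If $\rho_t\ge1$, then $\mu_{t+1}\ge\mu_t$, so $u_{t+1}\le\max\{u_t,2\alpha_t\}$. If $\rho_t<1$, then $\mu_{t+1}\ge\mu_t/2$, so $u_{t+1}\le\max\{2/\mu_t,4\alpha_t\}$.

Next, define

$$\varphi(u)=1-\frac{u^2}{2s}+\frac{4u^4}{s^2},\qquad\Psi(\rho,\mu)=\frac{\varphi(\rho/\mu)}\mu,\qquad U_t=\Psi(\rho_t,\mu_t).$$

For $|u|\le\sqrt s/3$, we have $63/64\le\varphi(u)\le1$. The function $\Psi$ is even in $\rho$ and homogeneous of degree $-1$. It decreases in $\mu$ because $\varphi(u)+u\varphi'(u)>0$, and it is Lipschitz on $[-1,1]\times[1/2,2]$. Hence, for $j\le t<\sigma$ and with the index $t$ dropped, (B.3) gives

$$\mu U_{t+1}\le\Psi(u-B\alpha,1+\alpha u)+K\alpha/\mu, \tag{B.7}$$

where $K$ depends only on $s$.

To bound the expectation of the first term, we use

$$(1+\alpha u)^{-1}\le1-\alpha u+\alpha^2u^2,\qquad(1+\alpha u)^{-3}\ge1-3\alpha u,\qquad(1+\alpha u)^{-5}\le1,$$

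together with $(u-B\alpha)^2\le u^2+\alpha^2$ and

$$\mathbb E(u-B\alpha)^2=u^2-2s\alpha u+s\alpha^2,\qquad\mathbb E(u-B\alpha)^4\le u^4+s(\alpha^4-\alpha u^3).$$

The last inequality holds because

$$(u-\alpha)^4-u^4+\alpha u^3-\alpha^4=-\alpha u\big(3(u-\alpha)^2+\alpha^2\big)\le0.$$

The terms $\pm\alpha u$ cancel, and we obtain

$$\mathbb E\Psi(u-B\alpha,1+\alpha u)\le\varphi(u)-\frac{\alpha^2}2+\alpha^2u^2+\frac3{2s}(\alpha u^3+\alpha^3u)+\frac4s(\alpha^4-\alpha u^3).$$

Both $\alpha^2u^2$ and $\alpha^3u$ are at most $\alpha u^3+\alpha^4$. The right side is therefore at most $\varphi(u)-\alpha^2/2+8\alpha^4/s$. Using the bounds on $\varphi$ in (B.7), we get

$$\mathbb E_tU_{t+1}\le U_t\Big(1-\frac{\alpha_t^2}2+\frac{9\alpha_t^4}s+\frac{K\alpha_t}{\mu_t}\Big)\le U_t\frac{\tilde\Pi_t}{\tilde\Pi_{t+1}}e^{K\alpha_t/\mu_t}.$$

Consequently,

$$Y_t=\mu_jU_t\frac{\tilde\Pi_t}{\tilde\Pi_j}\exp\Big(-K\sum_{i=j}^{t-1}\frac{\alpha_i}{\mu_i}\Big),$$

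stopped at $\sigma$, is a nonnegative supermartingale with $Y_j\le1$. For $t\le\sigma$, (B.5) and (B.6) bound the sum in the exponent by $4/(\eta\Lambda)$. Choose $\Lambda$ so that the exponential factor is at least $1/2$. On $\{\sigma<\infty\}$,

$$Y_\sigma\ge\frac{63}{64}\cdot\frac4\eta\cdot\frac12>\frac1\eta.$$

The maximal inequality gives $\mathbb P(\sigma<\infty)\le\eta$. ■

A large multiplier makes $\xi$ oscillate, and averaging could hide this oscillation. The objective (B.1) converts it into a one-sided error in $\zeta$.

**Lemma 4.** On every sample path with $\sum_tB_t\alpha_t=\infty$ and $\alpha_t(\rho_t+\mu_t)\to\infty$, we have $\liminf_Tf(\hat x_T)\ge1-3\lim_t\alpha_t$.

*Proof:* Call a round with $B_t=1$ *far* if $\rho_t>D+3$, and *near* otherwise. In a sufficiently late near round, $\alpha_t\mu_t$ is so large that $\rho_{t+1}>D+3$. Blackouts do not change $\rho$, so the next successful round is far.

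We can thus pair each late near round with the successful round before it, which is far and has a step at least as large. In particular, the steps of the far rounds have an infinite sum.

While $\zeta<1$, a far round uses the second branch of (B.1) and raises $\zeta$ by $2\alpha_t$. A near round lowers it by at most $\alpha_t$. If $i$ is large and $\zeta_i,\dots,\zeta_{t-1}<1$, the pairing therefore gives

$$\zeta_t\ge\zeta_i-\alpha_i+\sum_{i\le k<t,\ k\text{ far}}\alpha_k.$$

Every stretch of rounds with $\zeta<1$ must thus end. Each later stretch begins with $\zeta_i\ge1-2\alpha_{i-1}$, so it stays at or above $1-3\alpha_{i-1}$. Hence $\liminf_t\zeta_t\ge1-3\lim_t\alpha_t$. By (2), the same bound holds for the weighted average. The lemma follows from $f(x)\ge\zeta$. ■

By (2), $\sum_tB_t\alpha_t=\infty$ almost surely. Under the hypotheses of Theorem 2, $\tilde\Pi_t$ is eventually increasing, and it tends to infinity by (2) and (8). Since $1-\tilde\Pi_t/\tilde\Pi_{t+1}\le\alpha_t^2/2$,

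$$\frac1{\tilde\Pi_T}=\sum_{t\ge T}\Big(\frac1{\tilde\Pi_t}-\frac1{\tilde\Pi_{t+1}}\Big)\le\frac{\alpha_T}2\sum_{t\ge T}\frac{\alpha_t}{\tilde\Pi_t}.$$

It follows that

$$\alpha_T\tilde\Pi_T\to\infty. \tag{B.8}$$

We now prove Theorem 2 by starting at $(b,0,0)$ with $b$ large.

*Case $s=1$.* The map $(\rho,\mu)\mapsto(\rho-\alpha\mu,\mu+\alpha\rho)$ multiplies norms by $\sqrt{1+\alpha^2}$. By (B.3) and (B.4),

$$\|(\rho_{t+1},\mu_{t+1})\|\ge\sqrt{1+\alpha_t^2}\,\|(\rho_t,\mu_t)\|-2\alpha_t.$$

For $b\ge1+2\sum_t\alpha_t/\Pi_t$, this gives $\|(\rho_t,\mu_t)\|\ge\Pi_t$. Since $\rho_{t+1}\le\max\{\rho_t,\alpha_0(\mu_t+1)\}$, the sequence $\mu_t$ must be unbounded. By (B.8) and Lemma 4, the algorithm runs away.

*Case $s<1$.* Fix the pattern of decoded packets and let $b\to\infty$. For each fixed $t\ge1$, we have $\mu_t\ge\alpha_0(b-1)-A_t\to\infty$. Moreover, $u_1\to1/\alpha_0$ and

$$u_{t+1}\le\frac{|u_t-B_t\alpha_t|+\alpha_t/\mu_t}{1-\alpha_t/\mu_t}.$$

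Thus $\limsup_{b\to\infty}u_t\le\bar u_t$, where $\bar u_1=1/\alpha_0$ and $\bar u_{t+1}=\max\{\bar u_t-B_t\alpha_t,B_t\alpha_t\}$. By induction, for $t\ge i\ge1$,

$$\bar u_t\le\max\Big\{\bar u_i-\sum_{k=i}^{t-1}B_k\alpha_k,\ \alpha_i\Big\}.$$

Hence $\bar u_t\to0$ almost surely. Choose $j$ with $\alpha_j\le\sqrt s/12$ and $\mathbb P(\bar u_j<\sqrt s/3)\ge1-\eta/2$.

There are finitely many patterns before time $j$. One sufficiently large $b$ therefore gives (B.5) on all those with $\bar u_j<\sqrt s/3$, for $\Lambda=\Lambda(s,\eta/2)$. Lemma 3, (B.8) and Lemma 4 show that the algorithm runs away with probability at least $1-\eta$. ■

## Appendix C: Proof of Theorem 3

*Part (a).* Take $\alpha^\circ$ from the boundedness argument in Appendix A. The process $W_t$ is deterministic and starts below $\omega$. From below $\omega$ it can rise by at most $1$, and it decreases while in $[\omega,\omega+2]$. Hence $W_t\le\omega+1$ for all $t$. The proof of (7) then applies with $m_t=0$.

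*Part (b).* Use (B.1) and (B.2) with $D=3$ and starting point $(0,2,0)$. Every finite sequence of values $B_t$ has positive probability. By Lemma 3, (B.8) and Lemma 4, it suffices to find one such sequence that leads to (B.5) with $\eta=1/2$. We place the blackouts so as to amplify the oscillation of $(z,\nu)$.

Since $\sqrt2\,g_{1,2}=\rho-1\pm z$, the projection in (3) adds between $0$ and $\alpha_t(|z_t|+1)/\sqrt2$ to each multiplier. Therefore

$$|\nu_{t+1}-\nu_t|\le\alpha_t(2|z_t|+1). \tag{C.1}$$

If $z_t\ge2$, then $\lambda_1$ increases by $\alpha_tg_1$, and $\lambda_2$ increases by at most $\alpha_t[g_2]_+$. Therefore

$$\nu_{t+1}-\nu_t\ge\frac{\alpha_t}2\min\{z_t-1,2z_t\}\ge\frac{\alpha_tz_t}4. \tag{C.2}$$

Suppose that $|z|=Z\ge2$ and $|\nu|\le8Z$, as is the case initially. By symmetry, assume $z=Z$. One *cycle* consists of two phases.

1. Use blackouts until $\nu\ge10Z$. By (C.1) and (C.2), the steps of this phase sum to at most $72+1/12$, and it ends with $\nu\le11Z$.
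2. Use successful rounds until $z\le-2Z$. While $|z|\le2Z$, a round changes $\nu$ by at most $5\alpha_tZ$. As long as the steps of this phase sum to at most $1$, we thus have $5Z\le\nu\le16Z$, and each round lowers $z$ by at least $5\alpha_tZ$. The phase therefore ends with a step sum of at most $3/5+1/12$.

At the end of the cycle, $|z|\ge2Z$ and $5Z\le|\nu|\le8|z|$, so another cycle can follow. If $t_k$ is the end of cycle $k$, then

$$A_{t_k}\le73k,\qquad\mu_{t_k}\ge|\nu_{t_k}|\ge2^k.$$

Since $\alpha_t\to0$, we have $\tilde\Pi_{t_k}\le\exp\big(\frac12\sum_{t<t_k}\alpha_t^2\big)=e^{o(k)}$. The first and third conditions in (B.5) thus hold for large $k$.

For the second, (B.3) gives $\rho_t\le\max_{i<t}\alpha_i(\mu_i+1)$ and $\mu_i\le\mu_t+A_t$ for $i<t$. For each fixed $i_0$, there is hence a constant $K(i_0)$, independent of $k$, with

$$\rho_{t_k}\le K(i_0)+\alpha_{i_0}(\mu_{t_k}+73k+1).$$

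Letting $k\to\infty$ and then $i_0\to\infty$ shows that $\rho_{t_k}/\mu_{t_k}\to0$. Thus (B.5) holds at $t_k$ for large $k$.

*Part (c).* Use $D=3$ and start at the origin. Set $f_1=f+3\xi$, $f_2=f-3\xi$, and $f_n=f$ for $n\ge3$. The average cost is still $f$. Relations (B.3) and (B.4) hold with $|\theta_t|\le4$, and the update of $\zeta$ is unchanged.

For a constant step $\alpha\le\sqrt s/12$, the product $\tilde\Pi_t$ grows geometrically. Hence (8) holds, and the threshold for $\mu_j$ in (B.5), with $\eta=1/2$, does not depend on $j$. Let $\Lambda'$ be the larger of this threshold and $6/\sqrt s$.

We claim that (B.5) can be reached from every reachable state within a bounded number of rounds. We use only blackouts and rounds in which user 1 alone or user 2 alone is decoded.

1. Suppose that $\rho\ge1+\alpha$. After $k$ blackouts, $\mu\ge k\alpha(\rho-1)$. Thus $\mu\ge k\alpha^2$ and $\rho/\mu\le(1+1/\alpha)/(k\alpha)$, so a fixed $k$ gives (B.5).
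2. Suppose that $\rho<1+\alpha$ and $\mu\ge\Lambda'$. Then (B.5) already holds.
3. Suppose that $\rho<1+\alpha$ and $\mu<\Lambda'$. Decoding user 1 alone or user 2 alone gives two values of $\xi$ that differ by $6\alpha$. The set $\{\xi:||\xi|-1|<\alpha\}$ consists of two intervals of length $2\alpha$ that are more than $6\alpha$ apart. One choice therefore gives $|\rho-1|\ge\alpha$.

   If now $\rho\ge1+\alpha$, apply case 1. Otherwise, at most $\lceil(\Lambda'+1)/\alpha^2\rceil$ blackouts bring $\mu$ to zero. Then decode user 2 alone repeatedly. While $\mu=0$, each round increases $\xi$ by at least $2\alpha$. When $\xi$ first exceeds $1$, $\mu$ is still zero, so one more round gives $\xi\ge1+2\alpha$. Apply case 1.

Each of the three types of round has positive probability. By Lemma 3, there is therefore $\pi>0$ such that, given any finite history, the conditional probability of $\{\mu_t\to\infty\}$ is at least $\pi$. By Lévy's zero-one law, these conditional probabilities converge almost surely to the indicator of the event. The event thus has probability one, and Lemma 4 gives $\liminf_Tf(\hat x_T)\ge1-3\alpha\ge3/4$ almost surely. ■
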